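\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Subordination Principle for the First Passage Time Tail of the Periodically Forced Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let an Ornstein-Uhlenbeck process $dX=(-\beta X+h(\omega t))\,dt+\sigma\,dW$, with $h$ bounded, measurable and $2\pi$-periodic, start above a fixed threshold. Its first passage time density decays at an exponential rate $\lambda(h,\omega)$. We prove that $\lambda$ is strictly decreasing in $\omega$ for every nonconstant $h$. We also prove that at each frequency, among waveforms with prescribed bounds and mean, $\lambda$ is maximized exactly by the square wave and its phase shifts. Both facts come from one comparison theorem: $\lambda$ does not increase when the harmonic extension of $h$ is composed with an analytic self-map of the unit disc that fixes the origin. The noise, amplitude and frequency may be of any size. We deduce the best exponent in a lower bound for the tail of the density that holds for all inputs with given bounds, mean and maximal period.
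\end{abstract}

\section{Introduction}

An interspike interval of a noisy leaky integrate and fire (LIF) neuron is the first passage time (FPT) $\tau$ to a threshold $\theta$ of the Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{eq:OU}
dX=(-\beta X+f(t))\,dt+\sigma\,dW,\qquad X(0)=x_0>\theta,
\end{equation}
where $\beta,\sigma>0$ and $f$ is the input. For $f=0$ and $\theta>0$, Thomas \cite{Thomas} gave an explicit lower bound $k\exp[-pe^{6\beta t}]$ for the tail of the density $\rho$ of $\tau$. He proposed looking for a positive lower bound when the input is periodic, bounded, measurable and of zero mean.

We ask which input in that class is the worst one for such a bound. Given the range, the mean and the period, which waveform makes the tail thinnest? And is there a worst period? A suprathreshold neuron has a firing frequency of its own, so one might expect a resonance. We show that the decay rate has none, and that the worst waveform is always the square wave.

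A \emph{waveform} is a bounded measurable real function $h(\phi)$ of period $2\pi$, and $\av{\cdot}$ denotes the mean over one period. For the input $f(t)=h(\omega t)$, $\omega>0$, let
$$\lambda(h,\omega)=-\lim_{t\to\infty}t^{-1}\log\Pr(\tau>t).$$
We check in Section \ref{sec:rate} that the limit exists and is also the decay rate of $\rho$. Write $\Lambda(c)$ for its value when $h$ is the constant $c$. Given $h_-<m<h_+$, the \emph{square wave} $h_*$ equals $h_+$ on one arc of the circle and $h_-$ on the complementary arc, with lengths chosen so that $\av{h_*}=m$. Waveforms that agree almost everywhere are identified. In all the statements below, $\beta,\sigma>0$ and $x_0>\theta$ are arbitrary.

\begin{thm}[Frequency and Square Wave Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For every nonconstant waveform $h$, the rate $\lambda(h,\omega)$ is strictly decreasing in $\omega\in(0,\infty)$. It tends to $\av{\Lambda(h)}$ as $\omega\to0$ and to $\Lambda(\av h)$ as $\omega\to\infty$.
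\item[(b)] If $h_-\le h\le h_+$ and $\av h=m$, then $\lambda(h,\omega)\le\lambda(h_*,\omega)$ for every $\omega>0$. Equality holds if and only if $h$ is a phase shift of $h_*$.
\end{enumerate}
\end{thm}

Both parts follow from a more general comparison. Identify the phase $\phi$ with the point $e^{i\phi}$, and let $\Po h$ be the Poisson extension of $h$ to the open unit disc $\D$.

\begin{thm}[Subordination Theorem]\label{thm:sub}
Let $h$ and $\tilde h$ be waveforms with $\Po\tilde h=(\Po h)\circ w$, where $w:\D\to\D$ is analytic and $w(0)=0$. Put
$$\kappa=\frac{1+\sqrt{1+8|w'(0)|}}{4}\in\left[\tfrac12,1\right].$$
Then $\lambda(\tilde h,\tilde\omega)\le\lambda(h,\omega)$ whenever $\tilde\omega\ge\kappa\omega>0$.
\end{thm}

For the density itself we obtain the following bounds.

\begin{cor}\label{cor:density}\leavevmode
\begin{enumerate}
\item[(a)] Fix $h_-<m<h_+$ and $\omega_0>0$. There is a $k>0$ such that, for every $h$ as in Theorem \ref{thm:main}(b) and every $\omega\ge\omega_0$,
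$$\rho(t)\ge k\exp\left[-\lambda(h_*,\omega_0)\,t\right]\qquad\mbox{for almost every }t\ge2/\beta.$$
No smaller number can replace $\lambda(h_*,\omega_0)$.
\item[(b)] Fix $M>0$. There is a $k>0$ such that, for every measurable input with $|f|\le M$, periodic or not, and almost every $t\ge2/\beta$,
$$k\exp\left[-\int_0^t\Lambda(f(s))\,ds\right]\le\rho(t)\le\frac1k\exp\left[-t\,\Lambda\left(\frac1t\int_0^tf(s)\,ds\right)\right].$$
\end{enumerate}
\end{cor}

\begin{rem}
The function $\Lambda$ is classical \cite{RS,APP}. One has $\Lambda(c)=\beta\alpha$, where $\alpha$ is the smallest positive index for which the parabolic cylinder function $D_\alpha$ vanishes at $\sqrt{2\beta}\,(\theta-c/\beta)/\sigma$. For a waveform of zero mean with $|h|\le M$, Theorem \ref{thm:main} gives
$$\Lambda(0)\le\lambda(h,\omega)\le\lambda(h_*,\omega)<\tfrac12\left(\Lambda(M)+\Lambda(-M)\right),$$
where $h_*$ is the symmetric square wave of height $M$. We have no closed form for $\lambda(h_*,\omega)$, and we do not compute $k$.
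\end{rem}

The proof writes $\lambda$ as the least cost of transporting a probability density around a periodic loop. From the optimal loop for $(h,\omega)$ we build a loop for $(\tilde h,\tilde\omega)$ by applying a linear filter to the path of each transported particle. The boundary Schwarz lemma shows that the filter is an averaging operator, and log-concavity shows that averaging does not raise the cost.

Section \ref{sec:rate} collects basic properties of $\lambda$. Section \ref{sec:transport} derives the transport formula, and Section \ref{sec:proof} constructs the filter and proves the results above. Section \ref{sec:discuss} compares them with earlier work and interprets them for model neurons.

\section{The decay rate of the FPT density}\label{sec:rate}

The arguments in this section are of a standard kind. We give them because we need constants that do not depend on the period or on the regularity of the input.

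\subsection{Change of coordinates}

Replacing $X(t)$ by $\sqrt\beta\,(X(t/\beta)-\theta)/\sigma$ divides all frequencies and rates by $\beta$. It replaces $h$ by $(h-\beta\theta)/(\sigma\sqrt\beta)$, which preserves the relation $\Po\tilde h=(\Po h)\circ w$. So from now on
$$\beta=\sigma=1,\qquad\theta=0,\qquad x_0>0,\qquad |f|\le M.$$
In estimates, $c,C,N$ denote positive constants depending only on $M$ and $x_0$; the first two may change from line to line.

The process started from $x$ at time $s$ can be written
\begin{equation}\label{eq:BM}
X(s+r)=e^{-r}\left(x+\ell(\xi)+B(\xi)\right),\qquad \xi=\tfrac12(e^{2r}-1),
\end{equation}
where $B$ is a standard Brownian motion and $\ell(\xi)=\int_0^re^{r'}f(s+r')\,dr'$. Note that $\ell$ is $M$-Lipschitz in $\xi$, and that $X$ increases with $x$ and with $f$. On a bounded time interval the law of $X$ is equivalent to that of Brownian motion from $x$, by Girsanov's theorem. In particular $\tau$ has a density, and the minimum of $X$ over such an interval has no atoms. Put
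$$S_x(s,t)=\Pr\nolimits_{s,x}(\tau>t),\qquad S(s,t)=S_{x_0}(s,t).$$

\subsection{Uniform estimates for the survival probability and the density}

\begin{lem}\label{lem:mult}
For $r\le s\le t$ and $x>0$,
\begin{gather}
\Pr\nolimits_{s,x_0}(\tau>t,\ X(t)\ge x_0)\ge cS(s,t),\label{eq:i}\\
\E_{s,x_0}[e^{X(t)};\tau>t]\le CS(s,t),\label{eq:ii}\\
S_x(s,t)\le Ce^xS(s,t),\label{eq:iii}\\
cS(r,s)S(s,t)\le S(r,t)\le CS(r,s)S(s,t).\label{eq:iv}
\end{gather}
\end{lem}

\begin{proof}
Increasing events of a Gaussian vector with nonnegative covariances are positively correlated \cite{Pitt}. By continuity of paths this applies to $\{\tau>t\}$ and $\{X(t)\ge x_0\}$. With $\delta=1-e^{-(t-s)}$, the variable $X(t)$ has mean at least $x_0-(x_0+M)\delta$ and variance at least $\delta/2$. Hence $\Pr(X(t)\ge x_0)\ge c$, which proves (\ref{eq:i}).

The Markov property and monotonicity in $x$ now give the left side of (\ref{eq:iv}). Comparison with the input $-M$ gives $S(s,s+1)\ge c$. Therefore $S(s,t)\ge ce^{-N(t-s)}$ for some $N$, and
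\begin{equation}\label{eq:crude}
S(s,t)\le Ce^{N(s-r)}S(r,t),\qquad S(r,s)\le Ce^{N(t-s)}S(r,t).
\end{equation}

The generator sends $e^x$ to $(\frac12+f-x)e^x$. This is at most $-(N+1)e^x$ for $x\ge x_1:=M+N+2$, and at most $C-(N+1)e^x$ for all $x\ge0$. It\^o's formula gives
$$\E_{s,x_0}[e^{X(t)};\tau>t]\le e^{x_0-(N+1)(t-s)}+C\int_s^te^{-(N+1)(t-t')}S(s,t')\,dt',$$
and (\ref{eq:ii}) follows from the second inequality in (\ref{eq:crude}).

Inequality (\ref{eq:iii}) is clear for $t\le s+1$, so let $t>s+1$. In one unit of time the process can go from $x_0$ to $[x_1,\infty)$ without hitting $0$, with probability at least $c$. Hence for $s+1\le s'\le t$,
$$S_{x_1}(s',t)\le CS(s'-1,t)\le Ce^{N(s'-s)}S(s,t).$$
Let $\eta$ be the smaller of $t$ and the first time in $[s+1,\infty)$ at which $X\le x_1$. The process $e^{Nt'+X(t')}$, $t'\ge s+1$, stopped at $\eta$, is a supermartingale. So
\begin{align*}
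S_x(s,t)&\le\E_{s,x}[S_{x_1}(\eta,t);\tau>\eta]\le CS(s,t)\,\E_{s,x}\big[e^{N(\eta-s)+X(\eta)}\big]\\
&\le CS(s,t)\,\E_{s,x}\big[e^{X(s+1)}\big]\le Ce^xS(s,t).
\end{align*}
The right side of (\ref{eq:iv}) follows from the Markov property, (\ref{eq:iii}) and (\ref{eq:ii}).
\end{proof}

To pass to the density we replace the boundary by straight lines, an idea also used in \cite{Thomas}.

\begin{lem}\label{lem:density}
For almost every $t\ge2$ we have $cS(0,t)\le\rho(t)\le CS(0,t)$.
\end{lem}

\begin{proof}
Use (\ref{eq:BM}) with $s=t-1$ and $x>0$. Time $t$ corresponds to $\xi_1=(e^2-1)/2$. Define the lines
$$l_\pm(\xi)=x+\ell(\xi_1)\pm M(\xi-\xi_1).$$
Then $l_+\le x+\ell\le l_-$ before $\xi_1$, and the order is reversed after $\xi_1$. Let $V$ and $V_\pm$ be the first times at which $B+x+\ell$ and $B+l_\pm$ are nonpositive. For $\xi_2>\xi_1$,
$$\{\xi_1<V_+\le\xi_2\}\subset\{\xi_1<V\le\xi_2\}\subset\{\xi_1<V_-\le\xi_2\}.$$
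If $l_\pm(0)>0$, the density of $V_\pm$ is $l_\pm(0)(2\pi\xi^3)^{-1/2}\exp[-l_\pm(\xi)^2/2\xi]$. Also $l_-(0)\ge x$, and $|l_\pm-x|\le C$ on $[0,\xi_1+1]$. Thus for small $\epsilon$ the probability $\Pr_{t-1,x}(t<\tau\le t+\epsilon)$ is at most $C\epsilon$ for all $x>0$. It is at least a constant times $\epsilon$ on any bounded interval $[x_2,x_3]$, where $x_2=2M\xi_1+1$.

By (\ref{eq:i}) at time $t-2$ and one further unit step,
$$\Pr(\tau>t-1,\ X(t-1)\ge x_2)\ge cS(0,t-1).$$
By (\ref{eq:ii}) we can fix $x_3$, depending only on $M$ and $x_0$, so that at least half of this probability has $X(t-1)\le x_3$. The Markov property now shows that $\Pr(t<\tau\le t+\epsilon)$ lies between $c\epsilon S(0,t-1)$ and $C\epsilon S(0,t-1)$. Let $\epsilon\to0$ and use $S(0,t)\le S(0,t-1)\le CS(0,t)$.
\end{proof}

\subsection{Dependence on the waveform and the frequency}

Let $T=2\pi/\omega$ be the period.

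\begin{lem}\label{lem:limits}
Let $|h|\le M$. The limit $\lambda=\lambda(h,\omega)\in[0,N]$ exists, does not depend on $x_0$ or on the initial phase, and satisfies
\begin{equation}\label{eq:period}
|\log S(0,T)+\lambda T|\le C,\qquad|\log S(0,t)+\lambda t|\le C(1+T)\quad(t\ge0).
\end{equation}
If $|h_n|\le M$ and $h_n\to h$ in the weak-$*$ sense, then $\lambda(h_n,\omega)\to\lambda(h,\omega)$. Moreover $\lambda(h,\omega)$ has the two limits stated in Theorem \ref{thm:main}(a).
\end{lem}

\begin{proof}
By (\ref{eq:iv}), $a_n=-\log S(0,nT)$ satisfies $|a_{n+n'}-a_n-a_{n'}|\le C$. Hence $a_n/n$ has a limit $\lambda T\in[0,NT]$, and $|a_n-n\lambda T|\le C$. Monotonicity in $t$ gives (\ref{eq:period}). Independence of the phase follows from (\ref{eq:iv}), and independence of $x_0$ from (\ref{eq:iii}).

Let $S^\phi$ refer to the input $h(\phi+\omega\,\cdot)$. By (\ref{eq:iv}), $\log S^\phi(0,nt)$ is within $Cn$ of $\sum_{j=0}^{n-1}\log S^{\phi+j\omega t}(0,t)$. Averaging over $\phi$, dividing by $nt$ and letting $n\to\infty$, we get
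\begin{equation}\label{eq:window}
\left|\lambda(h,\omega)+t^{-1}\av{\log S^\phi(0,t)}\right|\le C/t\qquad(t>0).
\end{equation}
Suppose that inputs bounded by $M$ converge weak-$*$ on $[0,t]$. Then the functions $\ell$ in (\ref{eq:BM}) converge uniformly, so $\log S(0,t)$ converges, and it is uniformly bounded. Since (\ref{eq:window}) is uniform in $h$ and $\omega$, this proves continuity in $h$.

The two limits follow in the same way, using (\ref{eq:window}) also for constant waveforms. Indeed $h(\phi+\omega\,\cdot)$ converges weak-$*$ on $[0,t]$ to $\av h$ as $\omega\to\infty$, and to $h(\phi)$ as $\omega\to0$ whenever $\phi$ is a Lebesgue point of $h$.
\end{proof}

The next lemma is needed only for the strict inequalities.

\begin{lem}\label{lem:analytic}
The function $\omega\mapsto\lambda(h,\omega)$ is real analytic, and $\Lambda$ is strictly convex.
\end{lem}

\begin{proof}
On $L^2((0,\infty),e^{-x^2}dx)$ let $A=-\frac12\partial_x^2+x\partial_x$, with the Dirichlet condition at $0$. It is self-adjoint with compact resolvent, and $(Ag,g)=\frac12\|g'\|^2$. For $\re z>0$ the spectral theorem gives $\|e^{-zA}\|\le1$ and $\|\partial_xe^{-zA}\|\le(\re z)^{-1/2}$.

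The period map $\Pi_Tg(x)=\E_{0,x}[g(X(T));\tau>T]$ has the expansion
$$\Pi_T=\sum_{n\ge0}T^n\int_{0<s_1<\dots<s_n<1}e^{-Ts_1A}\prod_{j=1}^n\left[h(2\pi s_j)\,\partial_xe^{-T(s_{j+1}-s_j)A}\right]ds,$$
where $s_{n+1}=1$ and the factors are ordered from left to right. The $n$th term has norm at most
$$\left(M|T|\sqrt{\pi/\re T}\right)^n\Big/\,\Gamma(1+n/2).$$
For step functions $h$ the expansion is the usual Duhamel series, and both sides, applied to bounded continuous $g$, pass to bounded almost everywhere limits in $h$. So $\Pi_T$ extends to an analytic family of compact operators on $\re T>0$.

For real $T$ the kernel of $\Pi_T$ is almost everywhere positive. By Jentzsch's theorem \cite[Ch.~V, \S\S5--6]{Schaefer}, its spectral radius $\varrho$ is a positive, algebraically simple, strictly dominant eigenvalue, with positive right and left eigenfunctions. Hence $\varrho^{-n}(\Pi_T^n1,1)$ has a positive limit. By (\ref{eq:iii}) and monotonicity in $x$, the number $(\Pi_T^n1,1)$ lies between $cS(0,nT)$ and $CS(0,nT)$. Therefore $\varrho=e^{-\lambda T}$. A simple isolated eigenvalue of an analytic family is analytic \cite[Ch.~VII, \S1]{Kato}, which proves the first claim.

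For constant $h$ and $T=1$ the series is entire in $h$, so $\Lambda$ is analytic as well. The event $\{\tau>t\}$ is convex in the input and the noise jointly. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, applied at finitely many times and followed by a limit, $S(0,t)$ is log-concave in the input. So $\Lambda$ is convex. If it were affine on an interval it would be affine on $\mathbb R$, and hence constant because $\Lambda\ge0$. But the positive eigenfunctions $x$ and $x^2+\sqrt2\,x$ show that $\Lambda(0)=1$ and $\Lambda(-1/\sqrt2)=2$.
\end{proof}

\section{The decay rate as a transport cost}\label{sec:transport}

Throughout this section $h$ is smooth, and $b(t,x)=h(\omega t)-x$.

\subsection{Restriction to a bounded interval}

Fix $R>2x_0$. We use the Krein-Rutman theory of periodic parabolic equations \cite{Hess}. It provides a number $\lambda_R=\lambda_R(h,\omega)$ and $T$-periodic functions $u,p\in C^\infty(\mathbb R\times[0,R])$, positive for $0<x<R$ and with simple zeros at $x=0$ and $x=R$, such that
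\begin{equation}\label{eq:eigen}
u_t+\tfrac12u_{xx}+bu_x+\lambda_Ru=0,\qquad -p_t+\tfrac12p_{xx}-(bp)_x+\lambda_Rp=0.
\end{equation}
Moreover, as $n\to\infty$,
\begin{equation}\label{eq:power}
e^{\lambda_RnT}\Pr\nolimits_{s,x}\left(0<X<R\mbox{ on }[s,s+nT]\right)
\end{equation}
converges, as a function of $x$, to a positive multiple of $u(s,x)$.

\begin{lem}\label{lem:trunc}
The functions $u$ and $p$ are log-concave in $x$, and $\lambda_R\to\lambda$ as $R\to\infty$.
\end{lem}

\begin{proof}
Since the drift is affine, the path is an affine function of $x$ and the noise. By Pr\'ekopa's theorem (\ref{eq:power}) is log-concave in $x$, hence so is $u$. The function $p(-t,x)$ solves an equation of the same form as that for $u$, with the affine drift $-b(-t,x)$ and the eigenvalue $\lambda_R+1$. So it is log-concave too.

Clearly $\lambda_R\ge\lambda$. Fix $n$, and let $E_R$ be the event that the path from $x_0$ stays in $(0,R/2)$ during $[0,nT]$ and ends in $[x_0,(1-e^{-nT})R/2]$. The path from $x\in[x_0,R/2]$ with the same noise differs from it by $(x-x_0)e^{-t}$. On $E_R$ that path therefore stays in $(0,R)$ and ends in $[x_0,R/2]$. Iterating gives $e^{-\lambda_RnT}\ge\Pr(E_R)$. By (\ref{eq:i}), $\lim_{R\to\infty}\Pr(E_R)\ge cS(0,nT)$. Now let $n\to\infty$.
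\end{proof}

\subsection{A variational formula for $\lambda_R$}

A \emph{profile} is a function $\psi\in C^\infty[0,R]$ that is positive in the interior, has simple zeros at both ends, and satisfies $\int\psi^2=1$. Put $I(\psi)=\int\psi'^2$, which is one quarter of the Fisher information of $\psi^2$. Let $\mathcal Y$ be the convex set of smooth bijections $y$ of $[0,R]$ with $y'>0$. For $y\in\mathcal Y$ define a new profile $\psi^y$ by
$$\psi^y(y(a))=\psi(a)\,y'(a)^{-1/2},$$
so that $y$ carries the density $\psi^2$ to $(\psi^y)^2$.

A \emph{loop} consists of a profile $\psi$ and a $2\pi$-periodic family $y_\phi\in\mathcal Y$, smooth in $(\phi,a)$. Its cost is
\begin{equation}\label{eq:cost}
\mathcal A_{h,\omega}(\psi,y)=\frac12\av{\int_0^R\left(\omega\partial_\phi y_\phi+y_\phi-h(\phi)\right)^2\psi^2\,da+I(\psi^{y_\phi})}-\frac12 .
\end{equation}
The following is a periodic version of the Donsker-Varadhan formula \cite{DV}. The splitting into a kinetic term and Fisher information is familiar from Schr\"odinger bridges \cite{CGP}.

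\begin{lem}\label{lem:var}
Every loop satisfies $\mathcal A_{h,\omega}(\psi,y)\ge\lambda_R(h,\omega)$. Equality holds for some loop all of whose profiles $\psi^{y_\phi}$ are log-concave.
\end{lem}

\begin{proof}
Given a loop, let $\Psi(t,\cdot)=\psi^{y_{\omega t}}$ and $\mu=\Psi^2$. Define the velocity $v$ by $v(t,y_{\omega t}(a))=\partial_t[y_{\omega t}(a)]$. Then $\mu_t+(v\mu)_x=0$. With $g=u_x/u$, the first equation in (\ref{eq:eigen}) reads
$$\lambda_R=-(\log u)_t-\tfrac12g_x-\tfrac12g^2-bg.$$
Multiply by $\mu$, integrate over $[0,R]$, average over a period, and integrate the first two terms by parts. There are no boundary terms, since $\mu$ has double zeros and $g$ has simple poles at the ends. With $G=v-b+\Psi_x/\Psi$ the result is
\begin{equation}\label{eq:square}
\lambda_R=\av{\int\left(Gg-\tfrac12g^2\right)\mu}=\frac12\av{\int G^2\mu}-\frac12\av{\int(G-g)^2\mu}.
\end{equation}
Now
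$$\int G^2\mu=\int(v-b)^2\mu+I(\Psi)+\int v\mu_x-\int b\mu_x .$$
Here $\int b\mu_x=1$, while $\int v\mu_x=\frac{d}{dt}\int\mu\log\mu$ has mean zero. The substitution $x=y_{\omega t}(a)$ then shows that $\frac12\av{\int G^2\mu}$ is the cost (\ref{eq:cost}). This proves the inequality.

For equality, take $\mu=pu$ and $v=b+\frac12(\log(u/p))_x$. The ratio $u/p$ is smooth and positive on the closed interval, so $v$ and $\Psi=u\sqrt{p/u}$ are smooth there. Equations (\ref{eq:eigen}) give $\mu_t+(v\mu)_x=0$, and we may normalize so that $\int\mu=1$. Near $x=0$ we have $v\mu=-\int_0^x\mu_t=O(x^3)$, so $v(t,0)=0$. Likewise $v(t,R)=0$.

The flow $y_{\omega t}$ of $v$ from time $0$ to time $t$ therefore lies in $\mathcal Y$, and it carries $\mu(0,\cdot)$ to $\mu(t,\cdot)$. Only one increasing map does this, so the flow is periodic. With $\psi=\Psi(0,\cdot)$ we have a loop for which $G=g$, and (\ref{eq:square}) gives equality. Its profiles $\sqrt{pu}$ are log-concave by Lemma \ref{lem:trunc}.
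\end{proof}

\subsection{Averaging log-concave profiles}

\begin{lem}\label{lem:fisher}
Let $(\psi,y)$ be a loop with log-concave profiles. Let $\nu$ be a probability measure on the circle, and put $\bar y=\int y_\phi\,\nu(d\phi)\in\mathcal Y$. Then
$$I(\psi^{\bar y})\le\int I(\psi^{y_\phi})\,\nu(d\phi).$$
\end{lem}

\begin{proof}
First, $\chi=\psi^{\bar y}$ is log-concave. This is known (see \cite[Cor.~1.14]{ZM} and the history given there), and we recall the reason. Let $F(a)=\int_0^a\psi^2$, and for $y\in\mathcal Y$ define $J_y$ on $(0,1)$ by $J_y(F(a))=\psi(a)^2/y'(a)$. Then $J_y'(F(a))=2(\log\psi^y)'(y(a))$. So $\psi^y$ is log-concave exactly when $J_y$ is concave. By the Cauchy-Schwarz inequality, pointwise on $(0,1)$,
$$J_{\bar y}=\left(\int J_{y_\phi}^{-1}\,d\nu\right)^{-1}=\min\left\{\int\alpha(\phi)^2J_{y_\phi}\,d\nu:\ \int\alpha\,d\nu=1\right\}.$$
A minimum of concave functions is concave. Hence $\chi$ is log-concave, that is, $\chi'^2-\chi\chi''\ge0$.

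Next put $z_\phi=y_\phi\circ\bar y^{-1}$ and $r=1/z_\phi'$, so that $\psi^{y_\phi}=\chi^{z_\phi}$. A change of variables, the inequality $s^2\ge2s\chi'-\chi'^2$ and an integration by parts give
\begin{align*}
I(\chi^{z_\phi})=\int\left(r\chi'+\tfrac12r'\chi\right)^2&\ge\int\left(2r\chi'^2+r'\chi\chi'-\chi'^2\right)\\
&=\int r\left(\chi'^2-\chi\chi''\right)-I(\chi).
\end{align*}
Since $\int z_\phi'\,d\nu=1$, Jensen's inequality gives $\int r\,d\nu\ge1$ at every point. So the $\nu$-average of the last line is at least $\int(\chi'^2-\chi\chi'')-I(\chi)=I(\chi)$.
\end{proof}

\section{Comparison of subordinate waveforms}\label{sec:proof}

\subsection{A positive filter}

In this subsection $w$ is analytic near $\overline\D$, with $w(\overline\D)\subset\D$ and $w(0)=0$. For a smooth real function $F$ on the circle, put $(KF)(\phi)=(\Po F)(w(e^{i\phi}))$. The operator $K$ has a smooth positive kernel, $K1=1$, and $\av{KF}=\av F$ by the mean value property. Jensen's inequality then gives Littlewood's inequality \cite{Littlewood}
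\begin{equation}\label{eq:littlewood}
\av{(KF)^2}\le\av{F^2}.
\end{equation}
Define $QF$ to be the unique periodic solution of
\begin{equation}\label{eq:Q}
(\tilde\omega\partial_\phi+1)\,QF=K(\omega\partial_\phi+1)F.
\end{equation}
Clearly $Q1=1$ and $\av{QF}=\av F$. Although the definition involves a derivative of $F$, the operator $Q$ turns out to be positive. The proof follows the method of differential subordinations, in particular the open door lemma of Miller and Mocanu \cite{MM}.

\begin{lem}\label{lem:positive}
If $\tilde\omega\ge\kappa\omega$, with $\kappa$ as in Theorem \ref{thm:sub}, then $F\ge0$ implies $QF\ge0$.
\end{lem}

\begin{proof}
For $q$ analytic in $\D$ put $(L_\omega q)(z)=q(z)+i\omega zq'(z)$. In polar coordinates, $\re L_\omega q=(\omega\partial_\phi+1)\re q$. The operator $L_\omega$ multiplies the $n$th Taylor coefficient by $1+in\omega$. So there is a unique $\tilde q$, analytic in $\D$, with
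\begin{equation}\label{eq:qtilde}
L_{\tilde\omega}\tilde q=(L_\omega q)\circ w .
\end{equation}
The right side is analytic near $\overline\D$, hence so is $\tilde q$. If $\re q=\Po F$, then $QF=\re\tilde q$ on the circle. For $F\ge0$ the Herglotz formula provides such a $q$ as a nonnegative mixture of the functions $(\zeta+z)/(\zeta-z)$, $|\zeta|=1$. The map $q\mapsto\tilde q$ is linear and continuous for locally uniform convergence. It therefore suffices to prove that $\re\tilde q>0$ in $\D$ when $q(z)=(\zeta+z)/(\zeta-z)$.

For this $q$ we have $zq'=(q^2-1)/2$, so
$$L_\omega q=\frac{i\omega}2\left[\left(q-\frac i\omega\right)^2+\frac1{\omega^2}-1\right].$$
Since $\re q>0$, the square never lies in $(-\infty,0]$. Thus $L_\omega q$ omits the ray
$$\Gamma=\left\{is:\ s\le\tfrac12(\omega^{-1}-\omega)\right\},$$
and by (\ref{eq:qtilde}) so does $L_{\tilde\omega}\tilde q$.

We have $\tilde q(0)=1$. Suppose that $\re\tilde q$ has a zero in $\D$. Let $z_0$ be one of least modulus, and write $\tilde q(z_0)=is$. The function
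$$\Phi(z)=\frac{\tilde q(z_0z)-1}{\tilde q(z_0z)+1}$$
is analytic near $\overline\D$, maps $\D$ into $\D$, and has $\Phi(0)=0$ and $|\Phi(1)|=1$. For such a function the boundary Schwarz lemma \cite{Jack,Osserman} states that $\gamma=\Phi'(1)/\Phi(1)$ is real and
$$\gamma\ge\frac2{1+|\Phi'(0)|}\ge1.$$

We claim that $\gamma\tilde\omega\ge\omega$. This is clear if $r=\tilde\omega/\omega\ge1$. If $r<1$, comparing the coefficients of $z$ in (\ref{eq:qtilde}) gives
$$|\Phi'(0)|\le\tfrac12|\tilde q'(0)|=|w'(0)|\,\frac{|1+i\omega|}{|1+i\tilde\omega|}\le\frac{|w'(0)|}r .$$
Hence $\gamma r\ge2r^2/(r+|w'(0)|)$. This is at least $1$, because $r\ge\kappa$ and $\kappa$ is the positive root of $2r^2=r+|w'(0)|$.

Finally, differentiating $\tilde q(z_0z)=(1+\Phi)/(1-\Phi)$ at $z=1$ gives $z_0\tilde q'(z_0)=-\gamma(1+s^2)/2$. Therefore
$$(L_{\tilde\omega}\tilde q)(z_0)=i\left(s-\tfrac12\gamma\tilde\omega(1+s^2)\right).$$
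The expression in parentheses is at most $s-\frac12\omega(1+s^2)\le\frac12(\omega^{-1}-\omega)$. So this value lies on $\Gamma$, a contradiction.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Suppose first that $h$ is smooth and $w$ is as in the preceding subsection, so that $\tilde h=Kh$. By Lemma \ref{lem:positive} and the Riesz representation theorem, there are probability measures $\nu_\phi$ with $(QF)(\phi)=\int F\,d\nu_\phi$.

Fix $R$ and let $(\psi,y)$ be the optimal loop for $(h,\omega)$ from Lemma \ref{lem:var}. For each $a$ apply $Q$ to the function $\phi\mapsto y_\phi(a)$, obtaining
$$\tilde y_\phi=\int y_{\phi'}\,\nu_\phi(d\phi')\in\mathcal Y .$$
By (\ref{eq:Q}) this family is smooth in $(\phi,a)$, so $(\psi,\tilde y)$ is a loop. Also by (\ref{eq:Q}), for each $a$,
$$\tilde\omega\partial_\phi\tilde y+\tilde y-\tilde h=K\left(\omega\partial_\phi y+y-h\right).$$
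By (\ref{eq:littlewood}), the first term of the cost (\ref{eq:cost}) has not increased. For the second term, put $F(\phi)=I(\psi^{y_\phi})$. Lemma \ref{lem:fisher} gives $I(\psi^{\tilde y_\phi})\le(QF)(\phi)$, and $\av{QF}=\av F$. Hence
$$\lambda_R(\tilde h,\tilde\omega)\le\mathcal A_{\tilde h,\tilde\omega}(\psi,\tilde y)\le\mathcal A_{h,\omega}(\psi,y)=\lambda_R(h,\omega).$$
Letting $R\to\infty$ proves the theorem in this case, by Lemma \ref{lem:trunc}.

In general, for $0<r<1$ put $h_r(\phi)=(\Po h)(re^{i\phi})$ and $w_r(z)=w(rz)$. Define $\tilde h_r$ by $\Po\tilde h_r=(\Po h_r)\circ w_r$. Since $|w_r'(0)|\le|w'(0)|$, the case already treated gives $\lambda(\tilde h_r,\tilde\omega)\le\lambda(h_r,\omega)$. These waveforms are uniformly bounded, and as $r\to1$ their Poisson extensions converge locally uniformly to $\Po\tilde h$ and $\Po h$. So the waveforms converge weak-$*$ to $\tilde h$ and $h$, and Lemma \ref{lem:limits} finishes the proof.
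\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Theorem \ref{thm:sub} with $w(z)=z$ shows that $\lambda(h,\cdot)$ is nonincreasing. Its limits are given by Lemma \ref{lem:limits}. They differ, since $\Lambda$ is strictly convex and $h$ is not constant. Being analytic and nonconstant, $\lambda(h,\cdot)$ is constant on no interval, so it is strictly decreasing.

(b) Let $\Sigma$ map $\D$ conformally onto the strip $h_-<\re z<h_+$, with $\Sigma(0)=m$. The boundary values of $\re\Sigma$ are $h_+$ on one arc and $h_-$ on the complementary arc, and their mean is $m$. After a rotation of the disc, $\re\Sigma=\Po h_*$.

Let $H$ be the analytic function with $\re H=\Po h$ and $H(0)=m$. By the maximum principle $H$ takes its values in the open strip. So $w=\Sigma^{-1}\circ H$ maps $\D$ into $\D$, fixes $0$, and satisfies $\Po h=(\Po h_*)\circ w$. Theorem \ref{thm:sub} and part (a) give
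$$\lambda(h,\omega)\le\lambda(h_*,\omega/\kappa)\le\lambda(h_*,\omega).$$
The last inequality is strict unless $\kappa=1$, that is, $|w'(0)|=1$. In that case $w$ is a rotation by the Schwarz lemma, and $h$ is a phase shift of $h_*$. Conversely, phase shifts do not change $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
(a) Since $T\le2\pi/\omega_0$, Lemma \ref{lem:density} and (\ref{eq:period}) bound $\rho(t)e^{\lambda(h,\omega)t}$ above and below by positive constants, for almost every $t\ge2$ and uniformly over the class. Theorem \ref{thm:main} gives $\lambda(h,\omega)\le\lambda(h_*,\omega_0)$. The input $h_*(\omega_0t)$ shows that the exponent cannot be lowered.

(b) Fix $t$ and extend the restriction of $f$ to $[0,t)$ with period $T=t$. This does not change $S(0,t)$. By Theorem \ref{thm:main}(a), the rate $\lambda$ of the extension satisfies
$$t\,\Lambda\left(\frac1t\int_0^tf(s)\,ds\right)\le\lambda t\le\int_0^t\Lambda(f(s))\,ds.$$
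Now apply Lemma \ref{lem:density} and the first inequality in (\ref{eq:period}), whose constant does not depend on $T$.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Relation to other results on decay rates}

For constant input, the exponential tail of $\rho$ follows from its eigenfunction expansion \cite{RS,APP}. For periodic input, the FPT literature known to us is mostly asymptotic or approximate. Giorno \textit{et al.}~\cite{GNR} treated distant periodic boundaries, Herrmann and Imkeller \cite{HI} treated weak noise with slow forcing, and Schindler \textit{et al.}~\cite{STH} derived approximate time-dependent escape rates for the driven LIF model. Corollary \ref{cor:density}(b) shows that the quasi-static expression $\exp[-\int\Lambda(f)]$ is a lower bound for the tail, up to a constant factor, however fast a bounded input varies.

The closest work concerns principal eigenvalues of periodic parabolic operators on bounded domains. Liu, Lou, Peng and Zhou \cite{LLPZ} identified the low and high frequency limits, so the two limits in Theorem \ref{thm:main}(a) are the expected ones; see \cite{LLW} for nonperiodic potentials. They also proved that the eigenvalue is non\emph{decreasing} in the frequency when there is no drift, or when the diffusion is constant and the drift is a time-independent gradient. They gave examples in which this fails for more general operators. Mazari-Fouquer \cite{MF} derived such monotonicity from the Donsker-Varadhan formula under reversibility assumptions. These results do not cover the time-dependent drift in (\ref{eq:OU}), and Theorem \ref{thm:main}(a) goes in the opposite direction.

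Bogosel, Mazari-Fouquer and Nadin \cite{BMN} studied rearrangement in time of a zeroth order coefficient in order to minimize the periodic eigenvalue. We know of no earlier counterpart of Theorem \ref{thm:main}(b) or Theorem \ref{thm:sub}. Convexity of $\lambda$ in $h$, which follows from Pr\'ekopa's theorem, shows that some maximizer takes only the values $h_\pm$. It does not say how often that maximizer switches, and subordination settles this point. Lemma \ref{lem:fisher} is a displacement convexity statement for a first order functional, in the spirit of Carrillo and Slep\v cev \cite{CS}, restricted here to log-concave densities.

\subsection{Consequences for periodically driven model neurons}

Phase locking and the signal to noise ratio of an LIF neuron can peak at intermediate stimulus frequencies \cite{PG}. Theorem \ref{thm:main}(a) does not concern those quantities, or the mean interspike interval. It says that the exponent governing very long intervals has no such peak, in either the subthreshold or the suprathreshold regime. Slowing a nonconstant stimulus always increases that exponent.

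Other constraints on the stimulus have other extremal waveforms. For example, suppose that $h$ has zero mean and that its envelope $(h^2+(h^\dagger)^2)^{1/2}$, where $h^\dagger$ is the conjugate function, is at most $M$. Then $\Po h=M\re w$ for some analytic $w:\D\to\D$ with $w(0)=0$. By Theorem \ref{thm:sub}, no such $h$ has a larger rate than the sinusoid $M\cos\phi$ at the same $\omega$.

Thomas \cite{Thomas} discusses two ways of driving the neuron: a periodic input, and a constant input with an oscillating threshold. Their tails respond to frequency in opposite ways. In our normalized units, a smooth threshold $\vartheta(\omega t)$ is equivalent to a fixed threshold with the waveform $h=-(\omega\vartheta'+\vartheta)$. The mean of the square in (\ref{eq:cost}) is then
$$\omega^2\av{(\partial_\phi(y+\vartheta))^2}+\av{(y+\vartheta)^2},$$
which is nondecreasing in $\omega$. By Lemmas \ref{lem:trunc} and \ref{lem:var}, so is the decay rate. This agrees with Allwright's theorem for the heat equation in a periodically moving domain \cite{Allwright}.

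Linearity of the leak was used twice in the comparison: for the log-concavity of both $u$ and $p$, and for the linearity of the filter (\ref{eq:Q}). We do not know whether Theorem \ref{thm:main} extends to nonlinear integrate and fire models.

\end{document}
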